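# Upper bounds for nested mixtures of Average Value-at-Risk without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin and Shapiro bounded the nested Average Value-at-Risk by the static one taken at the product of the levels, and extended the bound to mixtures of Average Value-at-Risk measures. We prove both bounds, for an integrable random variable and finitely many stages, by a short backward induction. The proof works directly with the minimization formula that defines the Average Value-at-Risk. It needs neither dual representations nor subadditivity.

**Key Words:** Nested risk measures, Average Value-at-Risk, comonotonic risk measures, minimization formula

## 1 Introduction

Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $\{\emptyset,\Omega\}=\mathcal F_0\subset\mathcal F_1\subset\dots\subset\mathcal F_T=\mathcal F$. Write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $[a]_+:=\max\{a,0\}$. The conditional Average Value-at-Risk of a random variable $X$ at level $\alpha\in[0,1]$ is

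$$
\mathsf{AV@R}_{\alpha|k}(X):=\inf_{t\in\mathbb R}\big\{t+\alpha^{-1}\mathbb E_k[X-t]_+\big\}, \tag{1.1}
$$

and $\mathsf{AV@R}_\alpha:=\mathsf{AV@R}_{\alpha|0}$ is its static version (cf. [8]). We use the conventions $0^{-1}=\infty$ and $\infty\cdot0=0$, so that the level $\alpha=0$ gives the essential supremum.

Given $Z\in L_1(\Omega,\mathcal F,P)$ and probability measures $\mu_1,\dots,\mu_T$ on $[0,1]$, define

$$
V_T:=Z,\qquad V_{k-1}:=\int_0^1\mathsf{AV@R}_{\alpha|k-1}(V_k)\,d\mu_k(\alpha),\quad k=T,\dots,1. \tag{1.2}
$$

The number $V_0\in(-\infty,\infty]$ is the nested risk of $Z$. Our subject is the inequality

$$
V_0\le\int_0^1\!\cdots\!\int_0^1\mathsf{AV@R}_{\alpha_1\cdots\alpha_T}(Z)\,d\mu_1(\alpha_1)\cdots d\mu_T(\alpha_T). \tag{1.3}
$$

It is due to Xin and Shapiro [9]. Their Proposition 4.2 (in the numbering of the preprint) is (1.3) with $\mu_1=\dots=\mu_T$, $Z\in L_p$, $p\in[1,\infty)$, and $\mathcal F_k=\sigma(\xi_2,\dots,\xi_{k+1})$ for $0<k<T$, where $\xi_1,\dots,\xi_T$ is the data process. Their Proposition 3.2 is the case where each $\mu_k$ is the unit mass at one point $\alpha\in[0,1]$, so that the bound is $\mathsf{AV@R}_{\alpha^T}(Z)$.

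The proof in [9] rests on duality. It selects a maximizing density for each value of the conditioning variable and multiplies it by a density from the preceding stage. It then checks that the product is dual feasible at the product level. A separate convexity argument handles mixtures. Pichler and Schlotter [7] derive the version with stage dependent levels by citing [9]. Densing [3] also bounds the nested Average Value-at-Risk by a static one, in the sign convention for gains; we have not examined his proof. The approximation of static risk measures by nested ones is studied in [4].

We obtain (1.3) by substituting deterministic values of $t$ into (1.1). For the Average Value-at-Risk, the same $t$ serves at every stage. For mixtures, the value used at one stage is the average of those used at the next. Both devices have precedents for static risk measures. A threshold held fixed over the whole horizon is used by Bäuerle and Ott [2], and level dependent thresholds are used by Acerbi and Simonetti [1].

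## 2 Primal estimates

We apply (1.1) to random variables $X$ with values in $(-\infty,\infty]$ and integrable negative part. Conditional expectations of functions of $X$ are computed from a regular conditional distribution of $X$. The infimum in (1.1) can be restricted to rational $t$, so it is jointly measurable in $(\alpha,\omega)$. It is also at least $\mathbb E_k[X]$. Hence every $V_k$ in (1.2) is well defined and has integrable negative part. Inequalities between random variables are understood almost surely.

The only property of $\mathsf{AV@R}_{\alpha|k}$ needed for the induction is the following. For a constant $c\in(-\infty,\infty]$ and a random variable $W$ with values in $[0,\infty]$,

$$
X\le c+W\quad\Longrightarrow\quad\mathsf{AV@R}_{\alpha|k}(X)\le c+\alpha^{-1}\mathbb E_k[W]. \tag{2.1}
$$

For finite $c$, take $t=c$ in (1.1) and note that $[X-c]_+\le W$. For $c=\infty$ there is nothing to prove.

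For mixtures we also need a choice of thresholds in the static problem. Put

$$
g_\gamma(t):=t+\gamma^{-1}\mathbb E[Z-t]_+,\qquad g_\gamma(\infty):=\infty,
$$

so that $\mathsf{AV@R}_\gamma(Z)=\inf_t g_\gamma(t)$. The minimum is attained at a quantile when $0<\gamma<1$ (cf. [8]). We truncate the quantiles from below so that they can be integrated in $\gamma$.

**Lemma 2.1** *For $Z\in L_1$ and $\varepsilon>0$ there is a nonincreasing function $\tau:[0,1]\to(-\infty,\infty]$ such that $g_\gamma(\tau(\gamma))\le\mathsf{AV@R}_\gamma(Z)+\varepsilon$ for all $\gamma\in[0,1]$.*

**Proof.** Choose $s\in\mathbb R$ with $\mathbb E[s-Z]_+\le\varepsilon$, and let $\tau(\gamma):=\inf\{t\ge s:P(Z>t)\le\gamma\}$. Since $g_\gamma(t)=t+\gamma^{-1}\int_t^\infty P(Z>u)\,du$, the point $\tau(\gamma)$ minimizes $g_\gamma$ over $[s,\infty]$. To deal with $t<s$, write

$$
g_\gamma(t)=\mathbb E\max\{Z,t\}+(\gamma^{-1}-1)\,\mathbb E[Z-t]_+ .
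$$

When $t$ is raised to $s$, the first term grows by at most $\mathbb E[s-Z]_+$ and the second does not grow. Thus $g_\gamma(\tau(\gamma))\le g_\gamma(s)\le g_\gamma(t)+\varepsilon$. ∎

## 3 The bound for the nested Average Value-at-Risk

We first give the argument for point masses, where (2.1) alone suffices.

**Proposition 3.1** *For $Z\in L_1$ and $\alpha_1,\dots,\alpha_T\in[0,1]$,*

$$
\mathsf{AV@R}_{\alpha_1}\Big[\mathsf{AV@R}_{\alpha_2|1}\big[\cdots\mathsf{AV@R}_{\alpha_T|T-1}[Z]\big]\cdots\Big]\le\mathsf{AV@R}_{\alpha_1\cdots\alpha_T}(Z). \tag{3.1}
$$

**Proof.** Fix $t\in\mathbb R$. Start from $Z\le t+[Z-t]_+$ and apply (2.1) $T$ times, always with $c=t$. By the tower property, the left side of (3.1) is at most $t+(\alpha_1\cdots\alpha_T)^{-1}\mathbb E[Z-t]_+$. Take the infimum over $t$. ∎

## 4 The bound for comonotonic risk measures

On a nonatomic probability space, the law invariant, coherent and comonotonic risk measures are the mixtures $\int_0^1\mathsf{AV@R}_\alpha(\cdot)\,d\mu(\alpha)$ (Kusuoka [5]). This explains the name, but the proof uses only the mixture form. We repeat the argument of Section 3, now letting the threshold depend on the levels.

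**Proposition 4.1** *Let $Z\in L_1$, let $\mu_1,\dots,\mu_T$ be probability measures on $[0,1]$, and define $V_0$ by (1.2). Then (1.3) holds, with the value $+\infty$ allowed on either side.*

**Proof.** Fix $\varepsilon>0$ and take $\tau$ from Lemma 2.1. Being nonincreasing, $\tau$ is Borel and bounded below. Set

$$
c_T:=\tau(\alpha_1\cdots\alpha_T),\qquad h_T(z):=[z-c_T]_+,
$$

and integrate out the levels one at a time:

$$
c_{k-1}:=\int_0^1c_k\,d\mu_k(\alpha_k),\qquad h_{k-1}(z):=\int_0^1\alpha_k^{-1}h_k(z)\,d\mu_k(\alpha_k).
$$

Thus $c_k$ and $h_k\ge0$ are deterministic and depend on the parameters $\alpha_1,\dots,\alpha_k$. We claim that for every value of these parameters

$$
V_k\le c_k+\mathbb E_k[h_k(Z)]. \tag{4.1}
$$

For $k=T$ this says $Z\le c_T+[Z-c_T]_+$. If (4.1) holds for $k$, then (2.1) and the tower property give

$$
\mathsf{AV@R}_{\alpha_k|k-1}(V_k)\le c_k+\alpha_k^{-1}\mathbb E_{k-1}[h_k(Z)].
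$$

Both sides are jointly measurable in $(\alpha_k,\omega)$. By the Fubini–Tonelli theorem we may therefore integrate with respect to $\mu_k$, and the result is (4.1) for $k-1$.

For $k=0$, writing $\gamma=\alpha_1\cdots\alpha_T$, we obtain

$$
V_0\le c_0+\mathbb E[h_0(Z)]=\int_0^1\!\cdots\!\int_0^1 g_\gamma(\tau(\gamma))\,d\mu_1(\alpha_1)\cdots d\mu_T(\alpha_T).
$$

By Lemma 2.1 the integrand is at most $\mathsf{AV@R}_\gamma(Z)+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## 5 Discussion and an example

The proofs never solve a conditional optimization problem. The only minimization carried out is the scalar one for the unconditional distribution of $Z$. For this reason no measurable selection of conditional maximizers or minimizers is needed. The filtration is arbitrary, and atoms of $\mu_k$ at $0$ or $1$ are covered by the same induction.

The other upper bound of [9, Proposition 3.1] (see also [6, Proposition 3.36(i)]) is a consequence. Let $Z\ge0$ and $\alpha\in(0,1]$. The infimum defining $\mathsf{AV@R}_\alpha(Z)$ can then be restricted to $t\ge0$, where $g_{\alpha^T}(t)\le\alpha^{-(T-1)}g_\alpha(t)$. Hence (3.1), with all levels equal to $\alpha$, bounds the nested risk by $\alpha^{-(T-1)}\mathsf{AV@R}_\alpha(Z)$.

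For positive levels, (3.1) cannot be improved if only the distribution of $Z$ is known.

**Example 1** Let $\Omega=(0,1)$ with Lebesgue measure, and let $Z$ be nonincreasing and integrable. Every integrable distribution can be realized in this way. Take $\mu_k$ to be the unit mass at $\alpha_k\in(0,1]$. Put $B_0:=\Omega$, $B_k:=(0,\alpha_1\cdots\alpha_k)$, and $\mathcal F_k:=\sigma(B_1,\dots,B_k)$ for $0<k<T$.

Let $m_k:=\mathbb E[V_k\mid B_k]$. Since $P(B_k\mid B_{k-1})=\alpha_k$, for every $t$ we have

$$
t+\alpha_k^{-1}\mathbb E\big[[V_k-t]_+\mid B_{k-1}\big]\ge t+\mathbb E[V_k-t\mid B_k]=m_k .
$$

The set $B_{k-1}$ is an atom of $\mathcal F_{k-1}$, so taking the infimum over $t$ gives $m_{k-1}\ge m_k$. Therefore $V_0=m_0\ge m_T$. Now $m_T$ is the mean of the upper tail of $Z$ of probability $\alpha_1\cdots\alpha_T$, which is $\mathsf{AV@R}_{\alpha_1\cdots\alpha_T}(Z)$ (cf. [8]). Thus (3.1) holds with equality.
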